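# On the Least Bias of Temporal-Difference Learning with Bounded Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear temporal-difference (TD) learning in which a history-dependent $\lambda$ keeps the eligibility traces within a bound $C$. We ask how small the approximation bias can be under this constraint, and which choice of $\lambda$ makes it smallest. We answer the question for centered features, in the regime where the horizon is at least of order $C^2$ and the importance sampling ratios are $1+O(1/C)$. The least worst-case bias factor is then of order $1/C$, and an explicit model-free rule attains this order. Taking the largest $\lambda$ that the bound permits gives order $1/\sqrt C$ instead. Under an isotropy condition, we identify the optimal constant through a principal Dirichlet eigenvalue, construct a rule that attains it, and show that all asymptotically optimal rules have the same explicit limiting trace distribution.

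## 1 Introduction

We study policy evaluation in finite discounted Markov decision processes by TD methods with linear function approximation. The bias of these methods is governed by their $\lambda$-parameters. With $\lambda=1$, the TD solution is the orthogonal projection of the value function onto the feature space, but the eligibility traces can be very large. Off-policy, they can be unbounded and have infinite variance.

Yu, Mahmood and Sutton (2018), referred to below as YMS, proposed choosing $\lambda_t$ from the current trace so that the traces respect a prescribed bound. They proved that the resulting least-squares algorithm (LSTD) solves a projected generalized Bellman equation in the limit. Their main example, the *scaling rule*, uses the largest $\lambda_t$ that the bound allows. Their framework contains many other rules, which raises a question:

> Among all history-dependent choices of $\lambda$ that respect a trace bound $C$, which has the least bias, and how small is that bias?

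We measure bias by the oblique projection constant $\kappa$ of YMS (Appendix B), in the worst case over rewards and over refinements of the state space. As $C\to\infty$, we obtain the following.

| Rule with trace bound $C$ | Bias factor $\kappa$ |
|---|---|
| Scaling rule | order $C^{-1/2}$ |
| Any off-policy rule obeying the Retrace constraint | at least of order $C^{-1/2}$ |
| Scaling rule with the best constant cap on $\lambda_t$ | at least of order $\sqrt{\log C}/C$ |
| Best possible rule | order $1/C$ |

For a single normalized feature in the on-policy, nearly undiscounted case, the optimum is asymptotic to $\pi/(2C)$. The optimal rule shrinks the trace along a tangent curve, and $e_t/C$ has limiting density $\cos^2(\pi x/2)$.

The explanation is that $\kappa^2$ is essentially the *mean square* of the amount cut from the trace at each step. The scaling rule makes cuts of size about $1$ at a fraction $1/C$ of the steps. It is much better to make cuts of size about $1/C$ at every step.

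Section 2 gives the setting, the new rules and a formula for the bias. Section 3 proves that the new rules are optimal, and Section 4 analyzes the existing ones.

## 2 TD Learning with Bounded Traces and Its Bias

### 2.1 Preliminaries

Let $P^o$ and $P$ be transition matrices with the same support on a finite set $\mathcal S$, induced by the behavior and target policies. We assume $P^o$ is irreducible. Let $\gamma\in(0,1)$ be the discount factor and $\phi:\mathcal S\to\mathbb R^n$ the feature map. Write $\phi_t=\phi(S_t)$ and $\rho_t=P_{S_tS_{t+1}}/P^o_{S_tS_{t+1}}$. The traces satisfy

$$e_t=\lambda_t\gamma\rho_{t-1}e_{t-1}+\phi_t,\qquad \lambda_t\in[0,1].\tag{2.1}$$

All processes are two-sided and stationary under the behavior policy. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm under the stationary law.

A rule may keep a memory state $y_t=g(y_{t-1},S_t)$ in any finite set. Let $X_t=(S_t,y_t)$ run in one recurrent class, and let $\mathcal F_t=\sigma(X_k,\,k\le t)$. A **$C$-bounded rule** is a pair $(\lambda_t,e_t)$, given by a time-invariant measurable function of $(X_t,X_{t-1},\ldots)$, that satisfies (2.1) and

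$$|e_t-\phi_t|\le C.$$

The rule may depend on $P^o,P,\gamma,\phi$ and $C$, but not on the rewards.

This class contains the schemes of YMS with Euclidean bound $C$. In those schemes $\lambda_t=\lambda(y_t,e_{t-1})$, and $e\mapsto\lambda(y,e)e$ is nonexpansive. They have a unique stationary version by YMS (Theorem 2.1). Its trace is a function of the past, because restarting it $k$ steps earlier changes it by $O(\gamma^k)$ in $L^1$.

The limiting LSTD solution $v_{\rm TD}$ is the function $v=\phi^\top\theta$ that solves

$$\mathbb E\big[e_t\rho_t\big(R_t+\gamma v(S_{t+1})-v(S_t)\big)\big]=0.\tag{2.2}$$

A model-free rule should not depend on knowing which aspects of the history determine the rewards. We therefore evaluate it on all refinements of the problem. The *$k$th refinement* is the finite problem with states $(X_{t-k},\ldots,X_t)$ and with the same dynamics, features and traces. Let $v_\pi$ be the target value function, and let $\Pi$ be the $L^2$ projection onto the span of the features. The **bias factor** of the rule is

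$$\kappa=\sup_{k\ge0}\ \sup_{\text{rewards of the $k$th refinement}}\ \frac{\|v_{\rm TD}-\Pi v_\pi\|_2}{\|v_\pi-\Pi v_\pi\|_2}.$$

Here $0/0=0$, and $\kappa=\infty$ if (2.2) is singular. The inner supremum is the constant in YMS (Appendix B.2). Let $\kappa^*(C)$ be the infimum of $\kappa$ over all $C$-bounded rules.

We fix $P^o$ and $\phi$, let $C\to\infty$, and write $\varepsilon=1/C$.

**Condition 2.1 (Long-horizon regime).** For a fixed $a\ge0$ and a fixed function $\eta$ with $\sum_{s'}P^o_{ss'}\eta(s,s')=0$ for all $s$,

$$\gamma=1-a\varepsilon^2+O(\varepsilon^3),\qquad \rho_t=1+\varepsilon\eta_t,\qquad \eta_t=\eta(S_t,S_{t+1}).$$

Put $b=\mathbb E\eta_t^2$, so that $b=0$ is the on-policy case. In this regime discounting, importance sampling and the trace bound all act on the same time scale $C^2$. When $b>2a$, the products $\gamma^k\rho_0\cdots\rho_{k-1}$ have exponentially growing second moments for large $C$.

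If $\mathbb E\phi_t=0$, we can solve the Poisson equation $\psi-P^o\psi=\phi$. Define

$$\xi_t=\phi_t+\psi(S_{t+1})-\psi(S_t),\qquad D(x)=\mathbb E\big[(\xi_t+\eta_tx)(\xi_t+\eta_tx)^\top\big].$$

Both $\xi_t$ and $\eta_t$ have mean zero given $\mathcal F_t$, and $D(0)$ is the long-run covariance of the features.

**Condition 2.2 (Centered, nondegenerate features).** We have $\mathbb E\phi_t=0$, and $D(x)$ is positive definite for $|x|\le1$.

When $D(0)$ is nonsingular, the second requirement can fail only if $\eta_t$ is a nonzero linear function of $\xi_t$. The condition implies that $\Sigma=\mathbb E[\phi_t\phi_t^\top]$ is nonsingular.

Conditions 2.1 and 2.2 are assumed throughout. The next one is used only to obtain sharp constants.

**Condition 2.3 (Isotropy).** We have $D(0)=I$ and $\mathbb E[\xi_t\eta_t]=0$, so that $D(x)=I+b\,xx^\top$.

The first part normalizes the features. The second says that they are also centered, up to $O(\varepsilon^2)$, under the stationary law of the target policy.

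We use the operator

$$Lf(x)=\tfrac12\operatorname{tr}\big(D(x)\nabla^2f(x)\big)-a\,x\cdot\nabla f(x).$$

The letter $K$ denotes positive constants, independent of $C$, that may change from line to line. We always take $C$ large.

### 2.2 Barrier Rules

#### 2.2.1 Formulation and Examples

Let $W:[0,1)\to[0,\infty)$ be continuous and strictly increasing, with $W(0)=0$ and $W(1-)=\infty$. Put $z_t=\varepsilon\gamma\rho_{t-1}e_{t-1}$. The **barrier rule with profile $W$** finds the unique $r_t\in[0,1)$ with

$$r_t+\varepsilon^2W(r_t)=|z_t|,\qquad\text{and sets}\qquad\lambda_t=r_t/|z_t|.\tag{2.3}$$

If $z_t=0$, it sets $\lambda_t=1$.

This gives $|e_t-\phi_t|=Cr_t<C$. The map $z_t\mapsto\lambda_tz_t$ is the proximal map of the convex function $x\mapsto\varepsilon^2\int_0^{|x|}W$, so it is nonexpansive. Barrier rules therefore satisfy the conditions of YMS, and their ergodicity and LSTD convergence results apply.

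**Example 2.1 (Universal rule).** Take $W=\bar w$, where $\bar w(r)=r(1-r^2)^{-3/2}$. This profile requires no knowledge of the model. ∎

**Example 2.2 (Ground-state rule).** Let

$$p(r)=1+br^2,\qquad \omega(r)=\exp\Big(-\int_0^r\frac{((n-1)b+2a)\,s}{p(s)}\,ds\Big),$$

and regard these as radial functions on $\mathbb R^n$. For $R>0$, define the principal Dirichlet eigenvalue

$$\Lambda_R=\min_{0\ne h\in H_0^1(|x|<R)}\ \frac{\int\omega p\,|\nabla h|^2\,dx}{\int(\omega/p)\,h^2\,dx}.\tag{2.4}$$

Its positive minimizer $h_R$ is radial and smooth up to the boundary. Set

$$w_R=-p\,h_R'/h_R,\qquad V_R(x)=2\int_0^{|x|}w_R(r)\,dr.$$

For $R=1$ we write simply $\Lambda$, $h$ and $w$. The *ground-state rule* is the barrier rule with

$$W=w+\varepsilon^{1/4}\bar w.$$

The small second term keeps the discrete-time trace away from the boundary. We write $m^*$ for the probability measure on the unit ball with density proportional to $h^2\omega/p$.

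If $a=b=0$, then $\Lambda=j_*^2$, where $j_*$ is the first positive zero of the Bessel function $J_{n/2-1}$. If also $n=1$, then $\Lambda=\pi^2/4$ and $w(r)=\frac\pi2\tan\frac{\pi r}2$. ∎

The following facts are proved in Appendix A.

**Lemma 2.1.** *Let Condition 2.3 hold.*

1. *$V_R$ is smooth on $\{|x|<R\}$ and satisfies $LV_R-\frac14|\nabla V_R|^2=\Lambda_R$.*
2. *$w_R$ is strictly increasing, $w_R(0)=0$, and $w_R(r)\sim p(R)/(R-r)$ as $r\uparrow R$.*
3. *As $R\downarrow1$, we have $\Lambda_R\to\Lambda$, $w_R\to w$ locally uniformly on $[0,1)$, and $w_R(1)\to\infty$.*

#### 2.2.2 Comparison with Previous Work

Tree-Backup (Precup et al., 2000), Retrace (Munos et al., 2016) and ABQ (Mahmood et al., 2017) control the traces by requiring $\lambda_t\gamma\rho_{t-1}\le1$. We call this the *Retrace constraint*. Yu (2017) proved convergence of gradient-based algorithms for the schemes of YMS, and Daley et al. (2023) proved tabular convergence for general trajectory-aware traces.

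Approximation factors for TD go back to Tsitsiklis and Van Roy (1997). The constant used here comes from Yu and Bertsekas (2010) and Scherrer (2010). Mou et al. (2023), Duan and Wainwright (2022) and Amortila et al. (2023) established optimality results for misspecified policy evaluation, with no constraint on traces. To our knowledge, neither the least bias under a trace bound nor a rule attaining it has been determined before.

The continuous-time control ideas we use are classical.

- The squared ground state is the stationary law of Brownian motion conditioned to stay in a domain (Knight, 1969; Pinsky, 1985).
- Confining a diffusion at quadratic cost leads to a principal eigenvalue through a logarithmic transformation (Holland, 1977; Lasry and Lions, 1989).
- Related trade-offs for buffers appear in Berry and Gallager (2002) and Ata et al. (2005).
- Our use of Poisson equations follows the perturbed test function method (Kushner, 1984).

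What we add is the reduction of TD bias to such a control cost, and the analysis of the discrete-time problem over all history-dependent rules. That problem has a hard constraint, Markov noise and multiplicative importance weights.

### 2.3 A Formula for the Bias

Define the scaled trace $x_t$ and the *cut* $c_t$ by

$$x_t=\varepsilon(e_t-\phi_t),\qquad c_t=(1-\lambda_t)\gamma\rho_{t-1}e_{t-1}.$$

Then $|x_t|\le1$, $z_t=x_t+\varepsilon c_t$, and

$$x_{t+1}=\gamma\rho_t(x_t+\varepsilon\phi_t)-\varepsilon c_{t+1}.\tag{2.5}$$

We fix a constant $K_1$ such that, for every $C$-bounded rule,

$$|z_{t+1}|\le|x_t|+K_1\varepsilon.\tag{2.6}$$

Let $M=\mathbb E[c_t\phi_t^\top]\Sigma^{-1}$ and $Q=I-M$. When $Q$ is invertible, define $d_t$ by

$$c_t=M\phi_t+Qd_t.$$

Then $\mathbb E[d_t\phi_t^\top]=0$ and

$$e_t-\gamma\rho_{t-1}e_{t-1}=\phi_t-c_t=Q(\phi_t-d_t).\tag{2.7}$$

**Lemma 2.2.** *Equation (2.2) is nonsingular if and only if $Q$ is invertible. In that case $\kappa^2$ is the largest eigenvalue of $\Sigma^{-1/2}\,\mathbb E[d_td_t^\top]\,\Sigma^{-1/2}$. In particular, if $\sigma_{\min}^2$ is the least eigenvalue of $\Sigma$, then*

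$$\frac{\mathbb E|d_t|^2}{\operatorname{tr}\Sigma}\le\kappa^2\le\frac{\mathbb E|d_t|^2}{\sigma_{\min}^2}.\tag{2.8}$$

*Proof.* Fix a refinement, and let $\Delta_t$ be the value of $v_\pi-v$ at its state at time $t$. By the Bellman equation and stationarity, the left side of (2.2) equals

$$\mathbb E\big[e_t\rho_t(\Delta_t-\gamma\Delta_{t+1})\big]=\mathbb E\big[(\phi_t-c_t)\Delta_t\big].$$

The matrix of the equation is therefore $Q\Sigma$.

Write $v_\pi=\phi^\top\theta^*+u$ with $u$ orthogonal to the features. By (2.7), the equation becomes $\Sigma(\theta^*-\theta)=\mathbb E[d_tu_t]$. Hence

$$\|v_{\rm TD}-\Pi v_\pi\|_2=\big|\Sigma^{-1/2}\mathbb E[d_tu_t]\big|=\big|\Sigma^{-1/2}Q^{-1}\mathbb E[c_tu_t]\big|.\tag{2.9}$$

Every function on the $k$th refinement is the value function of some reward. Also, $d^{(k)}=\mathbb E[d_t\mid X_{t-k},\ldots,X_t]$ is orthogonal to the features. The square of the inner supremum in the definition of $\kappa$ is therefore the largest eigenvalue of $\Sigma^{-1/2}\mathbb E[d^{(k)}d^{(k)\top}]\Sigma^{-1/2}$. These matrices increase with $k$, and $d^{(k)}\to d_t$ in $L^2$. ∎

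The part $M\phi_t$ of the cut causes no bias. The next lemma shows that a rule cannot exploit this, because $c_t$ must point in the direction of $e_{t-1}$.

**Lemma 2.3.** *Consider a sequence of $C$-bounded rules with $C\to\infty$. If either $\kappa\to0$ or $\|c_t\|_2\to0$, then $Q\to I$ and $\kappa\asymp\|c_t\|_2$.*

*Proof.* We have $\|M\|\le K\|c_t\|_2$ and $\|Qd_t\|_2\le\|c_t\|_2$. So $\|c_t\|_2\to0$ implies $Q\to I$ and $\kappa=O(\|c_t\|_2)$. It remains to show that $\kappa\to0$ implies $\|M\|=O(\kappa)$, since then $\|c_t\|_2=O(\kappa)$ by (2.8).

Suppose not. Along a subsequence, $\kappa/\|M\|\to0$, $M/\|M\|\to\bar M$ and $Q/\|Q\|\to\bar Q$. Put $\tilde e_t=e_t/\|Q\|$. Since $\|Q\|\le1+\|M\|$, (2.7) and (2.8) give, in $L^2$,

$$c_t/\|M\|-\bar M\phi_t\to0,\qquad \tilde e_t-\gamma\rho_{t-1}\tilde e_{t-1}-\bar Q\phi_t\to0.\tag{2.10}$$

The function $\bar M\phi$ is nonzero and has mean zero. So there are states $s,s'$ with $\bar M\phi(s)\cdot\bar M\phi(s')<0$. By irreducibility, there is an $\ell$ such that every possible path can be extended at each end by a segment of at most $\ell$ steps that visits both $s$ and $s'$ in its interior. Put $H=\ell\max|\phi|$.

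The variance of $\sum_{t<k}\bar Q\phi_t$ tends to infinity with $k$, because $D(0)$ is nonsingular. Choose a possible path on which this sum has norm greater than $4H$, and extend it at both ends as above. The extended path has a positive probability that does not depend on $C$. We can therefore choose, for each $C$, a realization following it, in such a way that the differences in (2.10) tend to zero along the path.

On these realizations, for any times $i<i'$ on the path,

$$\tilde e_{i'}=(1+o(1))\,\tilde e_i+\sum_{t=i+1}^{i'}\bar Q\phi_t+o(1).\tag{2.11}$$

The initial segment contains times $i<i'$ with $c_{i+1}\cdot c_{i'+1}<0$. As $c_{t+1}$ is a nonnegative multiple of $e_t$, we get $\tilde e_i\cdot\tilde e_{i'}<0$, and so $|\tilde e_i|\le|\tilde e_{i'}-\tilde e_i|$. By (2.11), $|\tilde e_i|\le H+o(1)$. The same bound holds at some time in the final segment.

Now apply (2.11) between these two times. The sum of $\bar Q\phi_t$ between them has norm at most $2H$, and the two end segments contribute at most $2H$ to it. The sum over the original path thus has norm at most $4H$, a contradiction. ∎

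## 3 The Least Bias

### 3.1 Optimality Results

**Theorem 3.1.** *Under Conditions 2.1–2.2, $\kappa^*(C)\asymp1/C$. The universal rule has $\kappa=O(1/C)$.*

**Theorem 3.2.** *Let Conditions 2.1–2.3 hold.*

1. *Every sequence of $C$-bounded rules satisfies $\liminf C^2\kappa^2\ge\Lambda/\operatorname{tr}\Sigma$.*
2. *For the ground-state rule, $C^2\kappa^2\to\Lambda/(n\sigma_{\min}^2)$, and the law of $e_t/C$ converges weakly to $m^*$.*
3. *If $\Sigma=\sigma^2I$, then*
$$\lim_{C\to\infty}C\,\kappa^*(C)=\frac1\sigma\sqrt{\frac\Lambda n}.$$
*For every sequence of rules attaining this limit, the law of $e_t/C$ converges weakly to $m^*$.*

**Remark 3.1 (About the condition on $\Sigma$).** The condition $\Sigma=\sigma^2I$ is automatic for $n=1$. It also holds, with $\sigma=1$, when $P^o\phi=0$, because then $\Sigma=D(0)$. This covers the whitened score features $\nabla\log\pi$ of on-policy actor-critic methods. For those features the policy gradient is determined by the projection of the value function (Konda and Tsitsiklis, 2003), so the bias studied here is the relevant error. ∎

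**Remark 3.2 (About the invariant measure).** YMS (Remark 3.1) point out that the invariant law of the traces generally has no explicit expression. Theorem 3.2 gives its limit for the optimal rules. ∎

### 3.2 Proofs of Theorems 3.1 and 3.2

We first derive an approximate balance equation that holds for every rule. We then use it for the upper bounds and for the lower bounds.

**Lemma 3.1.** *Let $(x_t,c_t)$ be any adapted process, jointly stationary with $X_t$, that satisfies (2.5) and $|x_t|\le2$. Let $B_t$ be the ball with center $x_t$ and radius $K\varepsilon(1+|c_t|)$, for a sufficiently large fixed $K$. Let $f$ be smooth near a compact set containing all these balls, and put $F_j=\sup_{B_t}\|\nabla^jf\|$. Then*

$$\big|\mathbb E[Lf(x_t)]-C\,\mathbb E[c_t\cdot\nabla f(x_t)]\big|\le K\,\mathbb E\big[\varepsilon(1+|c_t|)(F_1+F_2+F_3)+(|c_t|+|c_t|^2)F_2\big].\tag{3.1}$$

*Proof.* Put $\bar x_t=x_t+\varepsilon\psi(S_t)$ and $\mu_t=\xi_t+\gamma\eta_t(x_t+\varepsilon\phi_t)$. Then $\mathbb E[\mu_t\mid\mathcal F_t]=0$, and by (2.5),

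$$x':=\bar x_{t+1}+\varepsilon c_{t+1}=\bar x_t+\varepsilon\mu_t-a\varepsilon^2x_t+O(\varepsilon^3).$$

The points $x_t,\bar x_t,\bar x_{t+1}$ and $x'$ lie in $B_{t+1}$. Write $q_t=\xi_t+\eta_tx_t=\mu_t+O(\varepsilon)$, and take the $F_j$ at time $t+1$. Taylor's formula gives

$$f(x')-f(\bar x_t)=\varepsilon\mu_t\cdot\nabla f(\bar x_t)+\varepsilon^2\Big[\tfrac12q_t^\top\nabla^2f(x_t)q_t-a\,x_t\cdot\nabla f(x_t)\Big]+O\big(\varepsilon^3(F_1+F_2+F_3)\big),$$

$$f(x')-f(\bar x_{t+1})=\varepsilon c_{t+1}\cdot\nabla f(x_{t+1})+O\big(\varepsilon^2(|c_{t+1}|+|c_{t+1}|^2)F_2\big).$$

The left sides have equal means by stationarity, and the term containing $\mu_t$ has mean zero. This proves (3.1) with $D(x_t)$ replaced by $D(S_t,x_t)$, where

$$D(s,x)=\mathbb E\big[(\xi_t+\eta_tx)(\xi_t+\eta_tx)^\top\mid S_t=s\big].$$

To remove the dependence on $S_t$, solve $\chi(\cdot,x)-P^o\chi(\cdot,x)=D(\cdot,x)-D(x)$ with $\chi$ polynomial in $x$. Put $G(s,x)=\frac12\operatorname{tr}(\chi(s,x)\nabla^2f(x))$. The error caused by the replacement is

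$$\mathbb E\big[G(S_t,x_t)-G(S_{t+1},x_t)\big]=\mathbb E\big[G(S_{t+1},x_{t+1})-G(S_{t+1},x_t)\big].$$

Its absolute value is at most $K\,\mathbb E[\varepsilon(1+|c_{t+1}|)(F_2+F_3)]$. ∎

By (2.5), $\varepsilon|c_t|\le K$, so all the balls $B_t$ lie in one fixed ball $B$. For $f$ smooth on $\mathbb R^n$, the right side of (3.1) is therefore at most

$$K\,\|f\|_{C^3(B)}\,\big(\varepsilon+\mathbb E|c_t|+\mathbb E|c_t|^2\big).\tag{3.2}$$

**Lemma 3.2.** *The universal rule has $C^2\,\mathbb E|c_t|^2=O(1)$. Under Condition 2.3, the ground-state rule has $\limsup C^2\,\mathbb E|c_t|^2\le\Lambda$.*

*Proof.* Let $W$ be the profile of either rule. Put $V(x)=2\int_0^{|x|}W$ and $\delta=1-|x|$. By (2.3),

$$c_t=\tfrac\varepsilon2\nabla V(x_t),\qquad |c_t|=\varepsilon W(|x_t|).$$

For the universal rule, $1+W\asymp\delta^{-3/2}$. For the ground-state rule, $1+W\asymp\delta^{-1}+\varepsilon^{1/4}\delta^{-3/2}$. Since $h$ is smooth with a simple zero at $r=1$, differentiation gives, in both cases,

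$$\|\nabla^jV\|\le K(1+W)\,\delta^{1-j}\quad(j=1,2,3),\qquad \delta^{-1}\le K(1+W).\tag{3.3}$$

*The trace stays away from the boundary.* Define $r^*$ by $\varepsilon W(r^*)=K_1$. If $|x_{t+1}|>r^*$, then (2.3) and (2.6) give

$$|x_{t+1}|\le|x_t|+K_1\varepsilon-\varepsilon^2W(|x_{t+1}|)<|x_t|.$$

So $(|x_t|-r^*)^+$ never increases, and it strictly decreases whenever its next value is positive. By stationarity it is zero almost surely.

Hence $|c_t|\le K_1$, which forces $1-|x_t|\ge\varepsilon^{5/6}/K$. In particular, $\delta$ varies by at most a factor $2$ on $B_t$.

*The balance equation.* Apply Lemma 3.1 with $f=V$, and evaluate $W$ and $\delta$ at $x_t$. By (3.3), the right side of (3.1) is at most

$$K\,\mathbb E\big[(\varepsilon/\delta)(1+W)^2\big]\le K\varepsilon^{1/6}\,(1+\mathbb EW^2).$$

Since $C\,c_t\cdot\nabla V(x_t)=2W^2$, we obtain

$$\mathbb EW^2\le\sup_{|x|<1}(LV-W^2)+K\varepsilon^{1/6}\,(1+\mathbb EW^2).$$

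Here $\mathbb EW^2=C^2\,\mathbb E|c_t|^2$ is finite, so it remains to bound the supremum.

*The universal rule.* Write $\bar V$ for its function $V$. Near the boundary, $L\bar V=O(\delta^{-5/2})$ and $\bar w^2\asymp\delta^{-3}$. The supremum is therefore finite.

*The ground-state rule.* By Lemma 2.1,

$$LV-W^2=\Lambda+\varepsilon^{1/4}\,(L\bar V-2w\bar w)-\varepsilon^{1/2}\,\bar w^2.$$

As $\delta\to0$, we have $L\bar V=p\bar w'+O(\bar w)\sim\frac32p\bar w/\delta$, while $2w\bar w\sim2p\bar w/\delta$. So $L\bar V-2w\bar w$ is bounded above, and the supremum is at most $\Lambda+K\varepsilon^{1/4}$. ∎

For the lower bounds, it suffices to consider sequences of rules with $C\kappa$ bounded. For such a sequence, $Q\to I$ by Lemma 2.3, and $\|d_t\|_2=O(\varepsilon)$ by (2.8).

Put $\tilde x_t=\varepsilon(Q^{-1}e_t-\phi_t)$. Then $\tilde x_t-e_t/C\to0$ uniformly, so $|\tilde x_t|\le1+o(1)$. By (2.7), the pair $(\tilde x_t,d_t)$ satisfies (2.5). Lemma 3.1 and (3.2) give, for every fixed smooth $f$,

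$$C\,\mathbb E[d_t\cdot\nabla f(\tilde x_t)]=\mathbb E[Lf(\tilde x_t)]+o(1).\tag{3.4}$$

Completing the square,

$$C^2\,\mathbb E|d_t|^2=\mathbb E\big[(Lf-\tfrac14|\nabla f|^2)(\tilde x_t)\big]+\mathbb E\big|Cd_t-\tfrac12\nabla f(\tilde x_t)\big|^2+o(1).\tag{3.5}$$

*Proof of Theorem 3.1.* The upper bound follows from Lemmas 3.2 and 2.3.

For the lower bound, take $f(x)=\tau\exp(\vartheta x^{(1)})$, where $x^{(1)}$ is the first coordinate. Then

$$Lf=\vartheta f\cdot\big(\tfrac12\vartheta D_{11}(x)-ax^{(1)}\big),$$

which is positive on the closed unit ball for large $\vartheta$. Fix such a $\vartheta$. For small $\tau>0$, the function $Lf-\frac14|\nabla f|^2$ has a positive minimum on that ball. Now apply (3.5) and (2.8). ∎

The next proof uses a standard uniqueness theorem (Bogachev et al., 2015, Section 4.1):

> Let $\mathcal A=\sum a^{ij}\partial_i\partial_j+\sum b^i\partial_i$ have smooth coefficients on $\mathbb R^n$, with $(a^{ij})$ positive definite. Suppose that a $C^2$ function $V$ tends to $+\infty$ at infinity and satisfies $\mathcal AV\le-1$ outside a compact set. Then at most one probability measure $m$ satisfies $\int\mathcal Af\,dm=0$ for all $f\in C_c^\infty$.

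The theorem carries over to the open unit ball by a diffeomorphism.

*Proof of Theorem 3.2.* For $R>1$, choose a smooth $f$ that equals $V_R$ near the closed unit ball. Put $U_R=\frac12\nabla V_R$. By (3.5) and Lemma 2.1,

$$C^2\,\mathbb E|d_t|^2=\Lambda_R+\mathbb E\big|Cd_t-U_R(\tilde x_t)\big|^2+o(1).\tag{3.6}$$

Letting $R\downarrow1$ gives $\liminf C^2\,\mathbb E|d_t|^2\ge\Lambda$. Together with (2.8), this proves part 1.

We claim that whenever $C^2\,\mathbb E|d_t|^2\to\Lambda$,

$$\text{the law of }\tilde x_t\text{ converges to }m^*,\qquad\text{and}\qquad C^2\,\mathbb E[d_td_t^\top]\to(\Lambda/n)\,I.\tag{3.7}$$

Indeed, (3.6) then gives

$$\big\|Cd_t-U_R(\tilde x_t)\big\|_2\to\sqrt{\Lambda-\Lambda_R}.\tag{3.8}$$

Let $m$ be a subsequential limit of the laws of $\tilde x_t$. It is supported on the closed unit ball, and $\int|U_R|^2\,dm\le4\Lambda$ by (3.8). Since $w_R(1)\to\infty$, the measure $m$ gives no mass to the unit sphere.

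For $f$ smooth with compact support in the open ball, (3.4) and (3.8) give

$$\Big|\int(Lf-U_R\cdot\nabla f)\,dm\Big|\le\sup|\nabla f|\,\sqrt{\Lambda-\Lambda_R}.$$

Letting $R\downarrow1$, we find $\int\mathcal Af\,dm=0$ for $\mathcal A=L-\frac12\nabla V_1\cdot\nabla$.

The measure $m^*$ satisfies the same equation. By orthogonal invariance it suffices to check this for radial $f$. With $\nu=r^{n-1}\omega$,

$$\mathcal Af=\frac p2f''+\Big(\frac{n-1}{2r}-ar-w\Big)f'=\frac p{2\nu h^2}\,(\nu h^2f')',$$

which integrates to zero against $(\nu h^2/p)\,dr$. At the boundary, $V_1\to\infty$ and $\mathcal AV_1=\Lambda-w^2\to-\infty$. The uniqueness theorem gives $m=m^*$.

Since $m^*$ is orthogonally invariant, $\mathbb E[U_RU_R^\top(\tilde x_t)]$ converges to a multiple of $I$. By (3.8) with $R\downarrow1$, every limit point of $C^2\,\mathbb E[d_td_t^\top]$ is also a multiple of $I$. Its trace is $\Lambda$. This proves (3.7).

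For the ground-state rule, $Q\to I$ and $\|Qd_t\|_2\le\|c_t\|_2$. Lemma 3.2 and the lower bound then give $C^2\,\mathbb E|d_t|^2\to\Lambda$. Part 2 follows from (3.7) and Lemma 2.2.

If $\Sigma=\sigma^2I$, the constants in parts 1 and 2 agree. By (2.8) and the lower bound, any sequence attaining this constant has $C^2\,\mathbb E|d_t|^2\to\Lambda$, so (3.7) applies to it. This proves part 3. ∎

## 4 The Bias of Existing Rules

### 4.1 Scaling and the Retrace Constraint

Consider the rules

$$\lambda_t=\min\Big\{\beta,\ \frac C{\gamma\rho_{t-1}|e_{t-1}|}\Big\},\qquad\beta\in[0,1].\tag{4.1}$$

For $\beta=1$ this is the scaling rule of YMS (Example 2.1). For $\beta<1$ it is the variation given in the same example, with the threshold adjusted so that the trace bound is $C$.

**Theorem 4.1.** *Let Conditions 2.1–2.2 hold.*

1. *The rule (4.1) with $\beta=1$ has $\kappa\asymp C^{-1/2}$.*
2. *For every choice of $\beta=\beta(C)$, the rule (4.1) has $\liminf C\kappa/\sqrt{\log C}>0$.*
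3. *If $b>0$, every sequence of $C$-bounded rules with $\lambda_t\gamma\rho_{t-1}\le1$ has $\liminf C^{1/2}\kappa>0$.*

*Proof.* Put $\mathcal E=C^2\,\mathbb E|c_t|^2$. By Lemma 2.3 it suffices to prove the corresponding bounds for $\|c_t\|_2$. For the lower bounds we may assume $\|c_t\|_2\to0$. Lemma 3.1 with $f=|x|^2$ and the Cauchy–Schwarz inequality then give

$$1/K\le\mathbb E|x_t|^2+\big(\mathcal E\,\mathbb E|x_t|^2\big)^{1/2}.\tag{4.2}$$

*Step 1: a visit to the boundary forces a large cut.* For a unit vector $u$, the sum $\sum_{i<k}(u\cdot\phi_{t+i}+\eta_{t+i})$ differs by a bounded amount from a martingale with variance $k\,u^\top D(u)u>0$. By the central limit theorem, it exceeds $3$ on some possible path from any given state.

By compactness of the sphere, there are $k_0$ and $p_0>0$ with the following property. For every state and every unit vector $u$, the sum is at least $2$ on some path of length $k\le k_0$ and probability at least $p_0$.

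Suppose that $x_t=u$, that this path is followed, and that $\sum_{i=1}^{k_0}|c_{t+i}|\le1$. Then (2.5) gives $u\cdot x_{t+k}\ge1+\varepsilon-O(\varepsilon^2)>1$, which is impossible. Therefore

$$p_0\,\mathbb P(|x_t|=1)\le\mathbb P\Big(\sum_{i=1}^{k_0}|c_{t+i}|>1\Big)\le k_0^2\,\mathbb E|c_t|^2.\tag{4.3}$$

*Step 2: an inequality for the rules (4.1).* Put $\alpha=(1-\beta)C^2$ and $g_t=C(\beta z_t-x_t)$. Then $Cc_t=\alpha z_t+Cg_t$. By (2.6), $|g_t|\le K_1\mathbf 1(|x_t|=1)$, so (4.3) gives $\mathbb E|g_t|\le K\varepsilon^2\mathcal E$.

Take $f(x)=\exp(\vartheta x^{(1)})$ with $\vartheta=K_2(1+\alpha)$. Choose $K_2\ge1$ so large that $\frac12\vartheta D_{11}(x)-a-2\alpha\ge1$ on the unit ball. Since $|z_t|\le2$,

$$Lf(x_t)-\alpha\,z_t\cdot\nabla f(x_t)\ge\exp(-\vartheta).$$

Lemma 3.1 and (3.2) now give

$$\exp(-\vartheta)\le C\vartheta\exp(\vartheta)\,\mathbb E|g_t|+K\exp(K\vartheta)\,\varepsilon\,(1+\mathcal E).$$

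Hence

$$C\le\exp\big(K(1+\alpha)\big)\,(1+\mathcal E).\tag{4.4}$$

*Step 3: part 1.* For $\beta=1$ we have $\alpha=0$, and (4.4) gives $\mathcal E\ge C/K$.

Conversely, for this rule $|c_t|\le K_1$ and $c_t\cdot x_t=|c_t|$. Lemma 3.1 with $f=|x|^2$ gives $C\,\mathbb E|c_t|\le K$. Thus

$$\mathbb E|c_t|\asymp\mathbb E|c_t|^2\asymp1/C.\tag{4.5}$$

*Step 4: part 2.* Since $|c_t|\ge(1-\beta)C|x_t|$, we have $\mathcal E\ge\alpha^2\,\mathbb E|x_t|^2$. By (4.2), $\alpha\le K(1+\mathcal E)$. Then (4.4) gives $\log C\le K(1+\mathcal E)$.

*Step 5: part 3.* Since $b>0$, some possible transition has $\eta>0$. Whenever it occurs as $(S_{t-1},S_t)$, the constraint forces $1-\lambda_t\ge\varepsilon/K$, and so $|c_t|\ge|x_t|/K$.

Given $\mathcal F_t$, this transition occurs within the next $|\mathcal S|$ steps with probability at least $1/K$. On that event, (2.5) gives

$$|x_t|\le K\Big(\varepsilon+\sum_{i=1}^{|\mathcal S|}|c_{t+i}|\Big).$$

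Squaring and taking expectations, we get $\mathbb E|x_t|^2\le K\varepsilon^2(1+\mathcal E)$. By (4.2), $\mathcal E\ge C/K$. ∎

### 4.2 Behavior on a Fixed Problem

The quadratic gap between barrier rules and scaling also appears without the supremum over refinements.

**Proposition 4.1.** *Consider the universal rule, or the ground-state rule under Condition 2.3. On any fixed refinement there is a constant $K$ such that, for all rewards whose value function has mean zero under the behavior policy,*

$$\|v_{\rm TD}-\Pi v_\pi\|_2\le KC^{-2}\,\|v_\pi-\Pi v_\pi\|_2.$$

*Proof.* The function $u=v_\pi-\Pi v_\pi$ has mean zero. On the refinement, solve $\chi-P^o\chi=u$ with $\max|\chi|\le K\|u\|_2$. By stationarity,

$$\mathbb E[c_tu_t]=\mathbb E\big[c_t(\chi_t-\chi_{t+1})\big]=\mathbb E\big[(c_{t+1}-c_t)\chi_{t+1}\big].$$

The proof of Lemma 3.2 shows that $c_t=\frac\varepsilon2\nabla V(x_t)$ and $|x_{t+1}-x_t|\le K\varepsilon$. By (3.3),

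$$|c_{t+1}-c_t|\le K\varepsilon^2\big(1+W(|x_{t+1}|)\big)^2,$$

and this has mean $O(\varepsilon^2)$ by Lemma 3.2. Now apply (2.9). ∎

**Example 4.1 (Four states).** Let $Z_t$ be independent fair signs. Take $S_t=(Z_{t-1},Z_t)$, $\phi_t=Z_t$, $\eta=0$ and $R_t=Z_{t-1}$. Then $v_\pi(S_t)=Z_{t-1}+\gamma Z_t$, so $u_t=Z_{t-1}$.

Under the scaling rule, $c_t$ is independent of $Z_t$, so $Q=1$. A cut occurs only if $|e_{t-1}|>C$, and then $e_{t-1}$ has the sign of $Z_{t-1}$. By (2.9) and (4.5), the bias equals $\mathbb E|c_t|\asymp1/C$. By Proposition 4.1, both barrier rules have bias $O(1/C^2)$ on the same problem. ∎

## 5 Conclusion

For centered features in the long-horizon regime, the least worst-case bias under a trace bound $C$ is of order $1/C$. This order is attained within the framework of YMS, but not by taking $\lambda_t$ as large as possible. In the isotropic case, a single Dirichlet eigenvalue problem gives the optimal constant, an optimal rule and the limiting law of the traces.

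These results concern the limiting LSTD solution and do not address finite-sample error. We have not determined the sharp constant without isotropy. Nor have we treated uncentered features, or a policy mismatch that stays fixed as $C$ grows.

## Appendix A: Proof of Lemma 2.1

Put $\nu=r^{n-1}\omega$, so that $p\nu'/\nu=(n-1)/r-2ar$. The Euler–Lagrange equation of (2.4) is

$$-(\nu p\,h_R')'=\Lambda_R\,\nu h_R/p.\tag{A.1}$$

Substituting $ph_R'=-w_Rh_R$ gives

$$p\,w_R'+\Big(\frac{n-1}r-2ar\Big)w_R-w_R^2=\Lambda_R.\tag{A.2}$$

Under Condition 2.3, the left side of (A.2) equals $LV_R-\frac14|\nabla V_R|^2$. The vector field $\nabla V_R=-2p\,\nabla h_R/h_R$ is smooth in the open ball. This proves part 1.

By (A.1), $h_R'<0$ on $(0,R]$. So $w_R>0$ on $(0,R)$, and the zero of $h_R$ at $R$ is simple, which gives the stated asymptotics. We have $w_R(0)=0$, and (A.2) gives $w_R'(0)=\Lambda_R/n>0$. Differentiating (A.2),

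$$p\,w_R''+\Big(2br+\frac{n-1}r-2ar-2w_R\Big)w_R'=\Big(\frac{n-1}{r^2}+2a\Big)w_R\ge0.$$

Hence $w_R'$ times a positive integrating factor is nondecreasing on $(0,R)$, and $w_R'$ stays positive. This proves part 2.

After rescaling (2.4) to the unit ball, the weights converge uniformly as $R\to1$. So $\Lambda_R\to\Lambda$. With the normalization $h_R(0)=1$, equation (A.1) becomes the Volterra equation

$$h_R(r)=1-\Lambda_R\int_0^r\frac1{\nu(s)p(s)}\int_0^s\frac{\nu(s')\,h_R(s')}{p(s')}\,ds'\,ds.$$

Its solution depends continuously on $\Lambda_R$ in $C^1[0,1]$. Thus $w_R\to w$ locally uniformly on $[0,1)$. Finally, $w_R(1)\ge w_R(r)\to w(r)$ for every $r<1$, so $w_R(1)\to\infty$. ∎
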